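# Nonconvex Mixed Variational Inequalities on Product Sets: A Hartman–Stampacchia Theorem with Polylogarithmic Error

Claude

*Autonomous unpublished manuscript*

**Abstract** We study mixed variational inequalities on a product of compact, possibly nonconvex sets in $\mathbb R^n$, with a separable lower semicontinuous term and an $L$-Lipschitz operator. No monotonicity is assumed. We prove that the classical inequality becomes solvable after each component of the operator is shifted by at most $224L\varrho(1+\log n)^{3/2}$, where $\varrho$ measures the nonconvexity of a single factor. Rounding a solution of the convexified problem gives only $L\varrho\sqrt n$, and the new bound is optimal up to its logarithmic factor. If the factors have bounded dimension and the operator has a bounded nonnegative majorant, the bound is independent of $n$ and extends to compact products in Hilbert space. On finite grids we obtain exact solutions of regularized nonconvex mixed variational inequalities. The proof is nonconstructive and rests on a discrete Poincaré–Miranda theorem of Komlós type for nonlinear maps.

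**Keywords** Nonconvex mixed variational inequalities · Prox-regularity · Existence of solutions · Poincaré–Miranda theorem · Vector balancing · Discrete Dirac operator

**Mathematics Subject Classification** 47J20 · 49J40 · 90C33 · 47H10 · 11K38

## 1 Introduction

The theory of variational inequalities grew out of the work of Fichera [1] and Stampacchia [2]. Its basic existence theorem is due to Hartman and Stampacchia [3]: on a compact convex subset of $\mathbb R^n$, every variational inequality with a continuous operator has a solution. The same is true of mixed variational inequalities with a convex lower semicontinuous term.

Indivisible quantities, forbidden operating ranges and fixed costs all destroy convexity. Uniformly $r$-prox-regular sets [4,5] provide a framework for many such constraints, and Bounkhel et al. [6] studied variational problems on them. The standard example is a union of two disjoint intervals. Products of such unions, and integer grids, are prox-regular with a constant independent of the dimension.

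Noor [7] proposed to find a point $u$ of such a set $K$ with

$$\langle Tu,v-u\rangle+\frac{\eta}{2r}\|v-u\|^2+\varphi(v)-\varphi(u)\ge0,\qquad\forall v\in K,\tag{1}$$

where $\eta=1$. Balooee [8] showed that, for $\varphi=0$, this problem differs from the normal cone inclusion, and that equivalence is restored by taking $\eta=\|Tu\|$. His convergence theorems assume a monotonicity condition and the existence of a solution. On a grid with $\varphi=0$, however, every point solves the corrected problem. With a small fixed $\eta$, problem (1) does compare different components of $K$, but it may have no solution. This raises the question of how much regularization is needed to recover the Hartman–Stampacchia theorem.

Suppose that $T$ is $L$-Lipschitz and that $K$ is a product of sets whose nonconvexity is at most $\varrho$. Solving the convexified problem and rounding, in the spirit of Starr [9], gives an error of order $L\varrho\sqrt n$ in each component. Fixed point theorems for discontinuous maps [10,11] also lose a power of $n$, since they let all variables jump at once. Discrete fixed point theorems [12] require direction-preserving maps.

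The closest nonlinear result is that of Azrieli and Shmaya [13]. They round a mixed equilibrium of a game at random, and their error is of order $\sqrt{n\log n}$ times the largest influence of one player on another. Independent rounding cannot avoid a power of $n$, even for Euclidean Lipschitz maps. Indeed, the signed square root of $u_1+\dots+u_n$ is 1-Lipschitz on $\{-1,1\}^n$, has mean zero, and is typically of size $n^{1/4}$.

For affine operators on grids, rounding is the vector balancing problem of Komlós. There the bound $O(\log n)$ follows from Spencer's method [14], Banaszczyk [15] obtained $O(\sqrt{\log n})$, and Guo et al. [16] recently obtained a constant. These arguments use additivity. We know of no published polylogarithmic bound for nonlinear operators.

This paper has two aims. The first is to prove such a bound. For compact products $K\subset\mathbb R^n$, separable lower semicontinuous $\varphi$ and $L$-Lipschitz $T$, we find $u\in K$ and $\xi\in\mathbb R^n$ such that

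$$\langle Tu-\xi,v-u\rangle+\varphi(v)-\varphi(u)\ge0\quad\forall v\in K,\qquad\|\xi\|_\infty\le224L\varrho(1+\log n)^{3/2}.\tag{2}$$

If the factors have dimension at most $d$ and $T$ has a nonnegative majorant of norm at most $S$, where $S\ge L$, then $n$ can be replaced by $dS/L$. The second aim is to apply the result to (1), to problems with a bifunction, and to matroid constraints.

The proof combines several known ideas. We use a signed adjacency operator of the kind employed by Huang [17]. We add a potential that blows up at a prescribed level, as in the Dirac operator proofs [18,19] of Gromov's band and cube inequalities. The new ingredients are an auxiliary variable that makes the weights of the discrete directions vary slowly, and a vector-valued commutator estimate.

## 2 Preliminaries and Basic Tools

We write $\|\cdot\|$ for Hilbert space norms and the corresponding operator norms. Logarithms are natural, and $\mathbf e_j$ is the $j$th coordinate vector. For real $t$ and $s\in\{+,-\}$, put $t^s=\max\{st,0\}$, and let $[t]_a^b$ be the point of $[a,b]$ nearest to $t$. A bounded function is identified with its multiplication operator, and $[X,Y]=XY-YX$.

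**Definition 2.1** [4,5] A closed set $K$ is *uniformly $r$-prox-regular* if $\langle\zeta,v-u\rangle\le\|v-u\|^2/(2r)$ for all $u,v\in K$ and every unit proximal normal $\zeta$ to $K$ at $u$.

By the Cauchy–Schwarz inequality, this holds whenever distinct points of $K$ are at least $2r$ apart. The next notion is a variant of Starr's inner radius [9].

**Definition 2.2** Let $C\subset\mathbb R^d$ be nonempty and compact, and let $\varphi:C\to\mathbb R$ be lower semicontinuous. Let $\mathcal M(y)$ be the set of minimizers of $\varphi-\langle y,\cdot\rangle$ on $C$. The *nonconvexity radius* of $(C,\varphi)$ is

$$\varrho(C,\varphi)=\sup_{y\in\mathbb R^d}\ \max_{x\in\operatorname{conv}\mathcal M(y)}\operatorname{dist}(x,\mathcal M(y)).$$

This radius is at most the diameter of $C$, and it vanishes when $C$ and $\varphi$ are convex. If $C\subset\mathbb R$ and $\varphi$ is the restriction of a convex function, then $\mathcal M(y)$ contains every point of $C$ lying between two of its points. In that case the radius is at most half the largest gap of $C$.

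**Lemma 2.1** *Suppose that $\varrho(C,\varphi)\le\varrho$. There are maps $y:\mathbb R^d\to\mathbb R^d$ and $u:\mathbb R^d\to C$ such that $y$ is nonexpansive, $z-y(z)$ is bounded, $u(z)\in\mathcal M(y(z))$, and*

$$\|u(z)-u(z')\|\le2\varrho+\|z-z'\|.$$

*Proof* The function $\varphi^*(y)=\max_{v\in C}(\langle y,v\rangle-\varphi(v))$ is finite and convex. The subdifferential formula for a supremum over a compact index set [20, Sect. VI.4.4] gives $\partial\varphi^*(y)=\operatorname{conv}\mathcal M(y)$.

Let $y(z)$ be the proximal point of $z$ for $\varphi^*$. Both $y(z)$ and $z-y(z)$ are nonexpansive in $z$, and $z-y(z)\in\operatorname{conv}\mathcal M(y(z))$. Choose $u(z)\in\mathcal M(y(z))$ within distance $\varrho$ of $z-y(z)$. □

For $\sigma\in\mathbb Z^{2n}$, $1\le j\le2n$ and $s\in\{+,-\}$, define

$$\pi_j^s\sigma=\sigma-s(-1)^{\sigma_j}\mathbf e_j,\qquad(A_j^s\psi)(\sigma)=(-1)^{\sigma_1+\dots+\sigma_{j-1}}\psi(\pi_j^s\sigma).$$

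Each $\pi_j^s$ is an involution, and each $A_j^s$ is self-adjoint on the real space $\ell_2(\mathbb Z^{2n})$, with square $I$. For $i<j$, the maps $\pi_i^t$ and $\pi_j^s$ commute. The first reverses the sign factor of $A_j^s$, while the second preserves that of $A_i^t$. Hence

$$A_i^tA_j^s=-A_j^sA_i^t\qquad(i\ne j).\tag{3}$$

With a bounded field $a:\mathbb Z^{2n}\to\mathbb R^{2n}$ we associate the operator

$$Q[a]=\sum_{j=1}^{2n}\big(a_j^+A_j^++a_j^-A_j^-\big).$$

The following counting argument takes the place of Brouwer's theorem.

**Lemma 2.2** *Let $m$ be a positive integer and $\Omega=\{-2m,\dots,2m\}^{2n}$. Suppose that $\sigma_ja_j(\sigma)\ge0$ whenever $|\sigma_j|=2m+1$ and $|\sigma_i|\le2m$ for all $i\ne j$. Then $Q[a]\psi=0$ for some unit vector $\psi$ supported in $\Omega$.*

*Proof* If $\sigma\notin\Omega$ and $\pi_j^s\sigma\in\Omega$, then $\sigma_j=-s(2m+1)$, so $a_j^s(\sigma)=0$. Thus $Q[a]$ preserves the space of functions supported in $\Omega$.

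Call a point even or odd according to its coordinate sum. The operator sends functions supported on even points to functions supported on odd points. Since $\Omega$ has one more even point than odd points, this restriction has a nonzero kernel. □

## 3 Formulations, Auxiliary Estimates and Existence Results

We first treat maps on the integer lattice and then return to variational inequalities.

**Definition 3.1** Let $L>0$ and let $\delta$ be a nonnegative $n\times n$ matrix. A map $f$ from a subset of $\mathbb Z^n$ to $\mathbb R^n$ has *increments $(L,\delta)$* if

$$\|f(x+\mathbf e_i)-f(x)\|\le L,\qquad|f_j(x+\mathbf e_i)-f_j(x)|\le\delta_{ji}\quad(1\le j\le n)$$

whenever both points belong to its domain.

The first condition alone allows us to take all entries of $\delta$ equal to $L$, in which case $\|\delta\|=nL$.

Write $\sigma=(\sigma',\sigma'')\in\mathbb Z^n\times\mathbb Z^n$, and regard functions on $\mathbb Z^n$ as functions of $\sigma'$. They commute with the operators $B_j^s=A_{n+j}^s$. For a constant vector $w\in\mathbb R^n$ with $\|w\|\le1$, put $D=Q[(w,0)]$. Then

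$$D=\sum_{i=1}^n|w_i|A_i^{s_i},\qquad D^2=\|w\|^2I,$$

where $s_i$ is the sign of $w_i$, chosen arbitrarily if $w_i=0$. We abbreviate $\pi_i=\pi_i^{s_i}$.

Let $U:\mathbb Z^n\to\mathbb R^n$ be bounded, and write $\|U\psi\|^2=\sum_\sigma\|U(\sigma')\|^2\psi(\sigma)^2$. The operator $Q[(0,U)]$ is self-adjoint. By (3) and $U_j^+U_j^-=0$, its square is multiplication by $\|U(\sigma')\|^2$. Since $D$ anticommutes with every $B_j^s$, we obtain

$$\|Q[(w,U)]\psi\|^2=\|w\|^2\|\psi\|^2+\|U\psi\|^2+\sum_{j,s}\langle\psi,[D,U_j^s]B_j^s\psi\rangle.\tag{4}$$

The next proposition will control the last sum. Its first step is the classical argument of Riesz [21] for Bernstein's inequality.

**Proposition 3.1** *Let $f:\mathbb Z^n\to\mathbb R^n$ have increments $(L,\delta)$ with $\|\delta\|\le S$, and let $H$ be a positive integer. For $\alpha=(j,s,k)$ with $1\le j\le n$, $s\in\{+,-\}$ and $0\le k<H$, put $f_\alpha=[sf_j-k]_0^1$. Then, for every $\ell>0$ and every $\psi$,*

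$$\Big(\sum_\alpha\|[D,f_\alpha]\psi\|^2\Big)^{1/2}\le\big(\ell+2Se^{-\ell^2/(2L^2)}\big)\|\psi\|.\tag{5}$$

*Proof* Put $\Delta_\alpha(\sigma,\tau)=f_\alpha(\tau')-f_\alpha(\sigma')$ and $\Delta=(\Delta_\alpha)_\alpha$. The entries of $[D,f_\alpha]$ are $D_{\sigma\tau}\Delta_\alpha(\sigma,\tau)$. For fixed $j$, the functions $f_{jsk}$ measure the movement of $f_j$ through nonoverlapping intervals. Therefore

$$\sum_{s,k}|\Delta_{jsk}(\sigma,\pi_i\sigma)|\le\delta_{ji},\qquad\|\Delta(\sigma,\pi_i\sigma)\|\le L.\tag{6}$$

Let $\omega$ be the $4\ell$-periodic function equal to $t$ on $[-\ell,\ell]$ and to $2\ell-t$ on $[\ell,3\ell]$. Its Fourier series is

$$\omega(t)=\frac{8\ell}{\pi^2}\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2}\sin\frac{(2k+1)\pi t}{2\ell},$$

and the absolute values of the coefficients sum to $\ell$. For any real function $\theta$, the matrix with entries $D_{\sigma\tau}\sin(\theta(\tau)-\theta(\sigma))$ equals

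$$\frac{e^{-\mathrm i\theta}De^{\mathrm i\theta}-e^{\mathrm i\theta}De^{-\mathrm i\theta}}{2\mathrm i},$$

so its norm is at most 1. Consequently, for every real vector $\zeta=(\zeta_\alpha)$, the operator $W_\zeta$ with entries $D_{\sigma\tau}\,\omega(\langle\zeta,\Delta(\sigma,\tau)\rangle)$ has norm at most $\ell$.

Now let $\zeta$ be a standard Gaussian vector and put $X_\alpha=\mathbb E[\zeta_\alpha W_\zeta]$. Bessel's inequality gives

$$\sum_\alpha\|X_\alpha\psi\|^2\le\mathbb E\|W_\zeta\psi\|^2\le\ell^2\|\psi\|^2.\tag{7}$$

By Gaussian integration by parts, the entries of $X_\alpha$ are $D_{\sigma\tau}\Delta_\alpha\,\mathbb E\,\omega'(\langle\zeta,\Delta\rangle)$. When $\|\Delta\|\le L$,

$$0\le1-\mathbb E\,\omega'(\langle\zeta,\Delta\rangle)\le2\,\mathbb P(|\langle\zeta,\Delta\rangle|>\ell)\le\beta:=2e^{-\ell^2/(2L^2)}.$$

Hence $Y_\alpha=[D,f_\alpha]-X_\alpha$ satisfies, by (6),

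$$\sum_{s,k}|(Y_{jsk}\psi)(\sigma)|\le\beta\sum_i\delta_{ji}|w_i|\,|\psi(\pi_i\sigma)|.$$

Each $\pi_i$ is a bijection, so

$$\sum_\alpha\|Y_\alpha\psi\|^2\le\beta^2\sum_j\Big(\sum_i\delta_{ji}|w_i|\Big)^2\|\psi\|^2\le\beta^2S^2\|\psi\|^2.$$

Together with (7), this proves (5). □

We next construct the potential. Fix $\Lambda\ge1$ and put

$$L=\frac1{32\sqrt\Lambda},\qquad S=Le^{\Lambda-1},\qquad H=\lceil3\Lambda/2\rceil.\tag{8}$$

With $\ell=1/16$, the constant in (5) is at most $(1+e^{-2})/16<1/14$. Since $e<2^{3/2}$, we also have

$$64\sqrt2\,S\le2\sqrt2\,e^{\Lambda-1}\le2^H.\tag{9}$$

Fix a nonnegative matrix $\delta$ with $\|\delta\|\le S$. For a constant $c\in(0,1)$, define

$$\gamma(t)=\frac1{1-[t-H]_0^c}-1,\qquad g(t)=\sum_{k=0}^{H-1}2^{k-H}[t-k]_0^1+\gamma(t),$$

$$\kappa_j(w)=\sum_i\delta_{ji}|w_i|+\frac S{\sqrt n},\qquad U_j(w,x)=32\kappa_j(w)\big(g(x_j)-g(-x_j)\big).$$

For $\|w\|\le1$ we have $\|\kappa(w)\|\le2S$. The map $U$ is bounded and continuous, $U(w,0)=0$, and $U_j(w,x)$ has the sign of $x_j$. Since $\kappa_j\ge S/\sqrt n$, we can choose $c$ so close to 1 that

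$$\|x\|_\infty\ge H+1\quad\Longrightarrow\quad\|U(w,x)\|^2\ge2.\tag{10}$$

**Proposition 3.2** *Assume (8). Let $f:\mathbb Z^n\to\mathbb R^n$ have increments $(L,\delta)$, let $\|w\|\le1$, and write $U=U(w,f(\cdot))$. Then, for every $\psi$,*

$$\|Q[(w,U)]\psi\|^2\ge\Big(\|w\|^2-\frac12\Big)\|\psi\|^2+\frac12\|U\psi\|^2.\tag{11}$$

*Proof* We have $U_j^s=32\kappa_jg(sf_j)$. Put $\hat g=g+2^{-H}$ and

$$\mathcal E^2=\sum_{j,s}(32\kappa_j)^2\|\hat g(sf_j)\psi\|^2.$$

By the triangle inequality and (9),

$$\mathcal E\le\|U\psi\|+32\sqrt2\,2^{-H}\|\kappa\|\,\|\psi\|\le\|U\psi\|+\|\psi\|.\tag{12}$$

Moreover, for every integer $k\le H$,

$$t\ge k\quad\Longrightarrow\quad\hat g(t)\ge2^{k-H}+\gamma(t).\tag{13}$$

Split the last sum in (4) as $R_1+R_2$, where $R_1$ comes from the piecewise linear part of $g$ and $R_2$ from $\gamma$.

To estimate $R_1$, let $\mathbf 1_{jsk}$ be the indicator of $\{sf_j\ge k-1\}$. Since $L\le1$, the function $f_{jsk}$ can change along an edge only if both endpoints lie in this set. Thus $[D,f_{jsk}]=[D,f_{jsk}]\mathbf 1_{jsk}$. Summing a geometric series and using (13), we get

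$$\sum_{k=0}^{H-1}4^{k-H}\mathbf 1_{jsk}\le\frac{16}3\,\hat g(sf_j)^2.$$

The commutators are skew-adjoint, and $B_j^s$ is an isometry commuting with the indicators. The Cauchy–Schwarz inequality, Proposition 3.1 and (12) therefore give

$$\begin{aligned}|R_1|&\le\sum_{j,s,k}\|[D,f_{jsk}]\psi\|\cdot32\kappa_j2^{k-H}\|\mathbf 1_{jsk}\psi\|\\&\le\frac1{14}\cdot\frac4{\sqrt3}\,\|\psi\|\,\mathcal E\le\frac16\|\psi\|\,\mathcal E\le\frac14\big(\|\psi\|^2+\|U\psi\|^2\big).\end{aligned}$$

To estimate $R_2$, note that

$$\gamma(t)-\gamma(t')=(1+\gamma(t))(1+\gamma(t'))\big([t-H]_0^c-[t'-H]_0^c\big).$$

If $|t-t'|\le1$ and this difference is nonzero, then $t,t'\ge H-1$. There (13) gives $1+\gamma\le2\hat g$. Hence

$$|\gamma(t)-\gamma(t')|\le4\hat g(t)\hat g(t')|t-t'|\qquad(|t-t'|\le1).$$

Applying this on each edge and using the Cauchy–Schwarz inequality, we find

$$\begin{aligned}|\langle\psi,[D,\gamma(sf_j)]B_j^s\psi\rangle|&\le4\sum_i|w_i|\delta_{ji}\,\|\hat g(sf_j)\psi\|\,\|\hat g(sf_j)B_j^s\psi\|\\&\le4\kappa_j\|\hat g(sf_j)\psi\|^2.\end{aligned}$$

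Multiplying by $32\kappa_j$ and summing gives $|R_2|\le\mathcal E^2/8\le\frac14(\|\psi\|^2+\|U\psi\|^2)$. The two estimates and (4) yield (11). □

We can now prove the discrete Poincaré–Miranda theorem.

**Theorem 3.1** *Let $G=\{-M,\dots,M\}^n$ with $M\ge1$, and let $F:G\to\mathbb R^n$ have increments $(L,\delta)$. Suppose that $x_jF_j(x)\ge0$ whenever $|x_j|=M$. If $S\ge\max\{L,\|\delta\|\}$, then some $x\in G$ satisfies*

$$\|F(x)\|_\infty\le112\,L\Big(1+\log\frac SL\Big)^{3/2}.$$

*In particular, the bound $112L(1+\log n)^{3/2}$ always holds.*

*Proof* Put $\Lambda=1+\log(S/L)$. Multiplying $F,L,\delta,S$ by one positive constant, we may assume (8). Since $H+1\le7\Lambda/2=112L\Lambda^{3/2}$, it suffices to rule out

$$\|F(x)\|_\infty\ge H+1,\qquad\forall x\in G.\tag{14}$$

Assume (14). Extend $F$ to $\mathbb R^n$ by evaluating it at the point with coordinates $[\lfloor z_j\rfloor]_{-M}^M$. The extension takes the same finitely many values, and $z_jF_j(z)\ge0$ for $|z_j|\ge M$. For $0<h\le1$, the map $\sigma'\mapsto F(h\sigma')$ has increments $(L,\delta)$.

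*Step 1: operators with a frozen parameter.* For $q,x\in\mathbb R^n$, put

$$w(q)=\frac q{\max\{1,\|q\|\}},\qquad\chi(q)=[2-\|q\|]_0^1,\qquad b(q,x)=\big(w(q),\,U(w(q),\chi(q)x)\big).$$

The map $b$ is bounded and continuous. For fixed $q$, let $Q_q$ be the operator associated with the field $\sigma\mapsto b(q,F(h\sigma'))$.

Proposition 3.2 applies with $f=\chi(q)F(h\,\cdot)$. If $\|q\|\ge1$, then $\|w(q)\|=1$. If $\|q\|\le1$, then $\chi(q)=1$, so (10) and (14) give $\|U\psi\|^2\ge2\|\psi\|^2$. In both cases,

$$\|Q_q\psi\|^2\ge\tfrac12\|\psi\|^2,\qquad\forall\psi.\tag{15}$$

*Step 2: a kernel vector.* Take a large integer $m$ and put

$$h=\frac{M+2}{2m},\qquad q(\sigma)=h(\sigma'-\sigma''),\qquad a(\sigma)=b\big(q(\sigma),F(h\sigma')\big).$$

We check the hypothesis of Lemma 2.2. If $|\sigma'_j|=2m+1$ and $|\sigma''_j|\le2m$, then $q_j(\sigma)$, and hence $a_j(\sigma)$, has the sign of $\sigma'_j$.

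Suppose instead that $|\sigma''_j|=2m+1$. If $\|q(\sigma)\|\ge2$, then $a_{n+j}(\sigma)=0$. Otherwise $h\sigma'_j$ has the sign of $\sigma''_j$ and absolute value at least $M$, so $\sigma''_ja_{n+j}(\sigma)\ge0$.

Thus $Q[a]\psi=0$ for some unit vector $\psi$ supported in $\Omega$.

*Step 3: localization.* We use a quadratic partition of unity, as is usual for Schrödinger operators [22]. The set $q(\Omega)$ lies in $Z=[-2M-4,2M+4]^n$. Choose $\varepsilon\in(0,1]$ such that

$$\|b(q,x)-b(p,x)\|_\infty\le\frac1{16n}\qquad\big(p\in Z,\ \|q-p\|\le2\varepsilon,\ x\in F(G)\big).$$

Choose points $p_1,\dots,p_\nu\in Z$ and Lipschitz functions $\theta_l$, supported within distance $\varepsilon$ of $p_l$, with $\sum_l\theta_l^2=1$ on $Z$. These choices do not depend on $m$.

Let $h\le\varepsilon$ and put $\psi_l=(\theta_l\circ q)\psi$. At every lattice point adjacent to the support of $\psi_l$ we have $\|q(\sigma)-p_l\|\le2\varepsilon$. Since $Q[a]$ is a sum of $4n$ terms,

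$$\|(Q[a]-Q_{p_l})\psi_l\|\le\tfrac14\|\psi_l\|.$$

By (15), it follows that $\|Q[a]\psi_l\|\ge\frac14\|\psi_l\|$. On the other hand, $Q[a]\psi=0$ gives

$$\|Q[a]\psi_l\|=\big\|\big[Q[a],\theta_l\circ q\big]\psi\big\|\le4n\,\sup\|b\|_\infty\operatorname{Lip}(\theta_l)\,h\le C_0h,$$

where $C_0$ is independent of $l$ and $m$. Therefore $1=\sum_l\|\psi_l\|^2\le16\nu C_0^2h^2$, which is false for large $m$. □

We return to variational inequalities. Let $\mathcal H$ be the Hilbert sum of finitely or countably many spaces $\mathbb R^{d_i}$. Put $n=\dim\mathcal H$ and $d=\sup_id_i$. We write $u^i$ for the $i$th block of $u$ and $u_j$ for its $j$th scalar coordinate. Let $K=\prod_iK_i$ be a nonempty compact subset of $\mathcal H$, and let each $\varphi_i:K_i\to\mathbb R$ be lower semicontinuous.

**Definition 3.2** An operator $T:K\to\mathcal H$ is

(a) *blockwise $L$-Lipschitz* if $\|Tu-Tv\|\le L\|u-v\|$ whenever $u,v\in K$ differ in only one block;

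(b) *$S$-majorized* if there is a nonnegative matrix $P$ with $\|P\|\le S$ such that $|(Tu)_j-(Tv)_j|\le\sum_kP_{jk}|u_k-v_k|$ for all $j$ and all $u,v\in K$.

The following theorem is our main result.

**Theorem 3.2** *Suppose that $\varrho(K_i,\varphi_i)\le\varrho$ for every $i$, and that $T$ is blockwise $L$-Lipschitz with $L>0$. Assume one of the following:*

(i) *$n<\infty$, and put $\Gamma=n$;*

(ii) *$d<\infty$ and $T$ is $S$-majorized with $S\ge L$, and put $\Gamma=dS/L$.*

*Then there are $u\in K$ and real numbers $\xi_j$ with*

$$\sup_j|\xi_j|\le\eta_0:=224\,L\varrho\,(1+\log\Gamma)^{3/2}\tag{16}$$

*such that, for every $i$,*

$$\langle(Tu)^i-\xi^i,v-u^i\rangle+\varphi_i(v)-\varphi_i(u^i)\ge0,\qquad\forall v\in K_i.\tag{17}$$

*Proof* In both cases $T$ is continuous, and hence bounded on $K$.

Suppose first that $n<\infty$. Apply Lemma 2.1 in each block to obtain maps $u:\mathbb R^n\to K$ and $y:\mathbb R^n\to\mathbb R^n$. For $h>0$, consider the following discrete version of Robinson's normal map [23]:

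$$F(x)=T\big(u(hx)\big)+y(hx),\qquad x\in\mathbb Z^n.$$

Since $F(x)-hx$ is bounded, the sign condition of Theorem 3.1 holds for large $M$.

A unit step in $x$ changes only one block of $u(hx)$ and of $y(hx)$, by at most $2\varrho+h$ and $h$, respectively. It therefore changes $F$ by at most $L_h=L(2\varrho+h)+h$ in norm.

In case (i), take all entries of $\delta$ equal to $L_h$. In case (ii), take $\delta=((2\varrho+h)P+hI)E$, where $E$ is block diagonal and all entries of its diagonal blocks equal 1. Then $\|E\|\le d$. In both cases $F$ has increments $(L_h,\delta)$, and $\|\delta\|\le\Gamma L_h$.

Theorem 3.1 provides a point $x$ for which $\xi=F(x)$ satisfies

$$\|\xi\|_\infty\le112L_h(1+\log\Gamma)^{3/2}.$$

Put $u=u(hx)$, so that $y(hx)=\xi-Tu$. By Lemma 2.1, each $u^i$ minimizes $\varphi_i+\langle(Tu)^i-\xi^i,\cdot\rangle$ on $K_i$, which is (17).

Now let $h\to0$ along a sequence for which $u$ and $\xi$ converge. Inequality (17) persists by continuity of $T$ and lower semicontinuity of $\varphi_i$, and the bound becomes (16).

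Finally, let $n=\infty$ in case (ii). Fix all blocks after the first $m$, and retain only the first $m$ blocks of $T$. The resulting problem satisfies (ii) with the same constants, so (16) and (17) can be met for these $m$ blocks. Along a subsequence as $m\to\infty$, the points converge in $K$ and the perturbations converge coordinatewise. The limit satisfies (16) and (17) for every $i$. □

For $n<\infty$, summing (17) gives (2) with $\varphi(v)=\sum_i\varphi_i(v^i)$. When $\varrho=0$ the perturbation vanishes, and we recover the Hartman–Stampacchia theorem for Lipschitz operators.

Case (ii) covers sparse operators. Suppose that $d=1$, that each component of $T$ depends on at most $t\ge1$ variables, and that each variable enters at most $t$ components. Taking $P_{jk}=L$ on this pattern gives $\|P\|\le tL$. We may then use $\Gamma=t$ in every dimension.

## 4 Regularized Variational Inequalities and Further Comments

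In this section $n$ is finite. We begin with problem (1).

**Theorem 4.1** *Under the hypotheses of Theorem 3.2, put $\varphi(v)=\sum_i\varphi_i(v^i)$. Then some $u\in K$ satisfies*

$$\langle Tu,v-u\rangle+\eta_0\|v-u\|_1+\varphi(v)-\varphi(u)\ge0,\qquad\forall v\in K.\tag{18}$$

*Suppose also that $d=1$ and that distinct points of each $K_i$ are at least $2r$ apart. Then $K$ is uniformly $r$-prox-regular, and (1) has a solution for every $\eta\ge\eta_0$.*

*Proof* Sum (17) and use $|\langle\xi,v-u\rangle|\le\eta_0\|v-u\|_1$. Under the additional hypothesis, distinct points of $K$ are at least $2r$ apart, and $\|v-u\|_1\le\|v-u\|^2/(2r)$ for $u,v\in K$. □

The coefficient $\eta_0$ depends on the variation of $T$, but not on the size of $Tu$. For example, let $K$ be a finite box in $\mathbb Z^n$ and let each $\varphi_i$ be the restriction of a convex function. We can take $r=\varrho=1/2$. Noor's problem, which is (1) with $\eta=1$, is then solvable whenever

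$$112\,L(1+\log n)^{3/2}\le1.$$

The general problem in [8] contains a bifunction $\varphi(v,u)$, which is assumed there to be skew-symmetric. On finite products, we can treat bifunctions $\varphi(v,u)=\sum_ic_i(v^i,u)$ without that assumption.

**Theorem 4.2** *Let $K$ be a finite product of nonempty finite sets $K_i$, let $n=\sum_i|K_i|$, and let $c_i:K_i\times K\to\mathbb R$. Suppose that, for some $\lambda>0$,*

$$\sum_i\sum_{v\in K_i}|c_i(v,u)-c_i(v,u')|^2\le\lambda^2$$

*whenever $u,u'$ differ in one block. Then some $u\in K$ satisfies*

$$c_i(u^i,u)\le\min_{v\in K_i}c_i(v,u)+317\lambda(1+\log n)^{3/2}\qquad\text{for every }i.$$

*Proof* Identify $K_i$ with the standard basis of $\mathbb R^{|K_i|}$. Put $\varphi_i=0$ and $(Tu)^i=(c_i(v,u))_{v\in K_i}$. Every point of a standard simplex lies within distance 1 of a vertex corresponding to its largest coordinate. Theorem 3.2 thus applies with $\varrho=1$ and $L=\lambda/\sqrt2$. By (17), the loss in each block is at most $2\eta_0$. □

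In game-theoretic terms, $u$ is a pure approximate equilibrium. Suppose that the number of actions is bounded, and that one deviation changes the cost functions of boundedly many players by at most 1. These players may depend on the current profile. Theorem 4.2 then gives the error $O(\log^{3/2}n)$, whereas [13, Theorem 2.5] gives $O(\sqrt{n\log n})$.

Theorem 3.1 also applies to some sets that are not products, including those defined by cardinality or spanning tree constraints.

**Theorem 4.3** *Let $K\subset\{0,1\}^n$ consist of the incidence vectors of the bases of a matroid, and let $T:K\to\mathbb R^n$. Suppose that $\|Tu-Tv\|\le\lambda$ whenever $u,v$ differ by one exchange. Then there are $u\in K$ and $\xi\in\mathbb R^n$ such that*

$$\langle Tu-\xi,v-u\rangle\ge0\quad\forall v\in K,\qquad\|\xi\|_\infty\le112\lambda(1+\log n)^{3/2}.$$

*Proof* Let $u(y)$ be the basis of maximum $y$-weight chosen by the greedy algorithm, with ties broken by index.

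If only $y_j$ varies, this basis takes at most two values. One is the greedy basis after deleting $j$. The other consists of $j$ and the greedy basis after contracting $j$. The greedy basis of the contraction is contained in that of the deletion: an element not spanned by its predecessors together with $j$ is not spanned by its predecessors alone. Hence the two values differ by one exchange.

Apply Theorem 3.1 to $F(x)=T(u(hx))+hx$, whose unit increments have norm at most $\lambda+h$. The conclusion follows on letting $h\to0$, as in Theorem 3.2. □

The following example shows that only the constant and the logarithmic factor in (16) can be improved, even for strongly monotone linear operators.

*Example 4.1* Let $n$ be a power of 2, and define

$$J_1=0,\qquad J_{2k}=\begin{pmatrix}J_k&J_k+I\\J_k-I&-J_k\end{pmatrix}.$$

By induction, $J_n$ is skew-symmetric, its entries belong to $\{0,\pm1\}$, and $J_n^2=-(n-1)I$. Thus $T=I+J_n$ satisfies $\langle Tu,u\rangle=\|u\|^2$ and $\|Tu\|=\sqrt n\,\|u\|$. Take $\varphi=0$ and

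$$K=\big(\mathbb Z+\tfrac12\big)^n\cap[-n,n]^n,$$

so that $L=\sqrt n$ and $\varrho=1/2$.

Suppose that $(u,\xi)$ satisfies (17) and that $\|\xi\|<n/2$. The summed inequality extends to all $v\in\operatorname{conv}K$. Taking $v=0$ gives $\|u\|\le\|\xi\|<n/2$, so $u$ is an interior point of $\operatorname{conv}K$. It follows that $\xi=Tu$. But then $\|\xi\|=\sqrt n\,\|u\|\ge n/2$, a contradiction. Every admissible perturbation therefore satisfies

$$\|\xi\|\ge L\varrho\sqrt n,\qquad\|\xi\|_\infty\ge L\varrho.$$

The columns of $T$ have $\ell_p$-norm $n^{1/p}$. By the reduction in Theorem 3.2, any version of Theorem 3.1 with increments measured in $\ell_p$ must therefore lose a factor of order at least $n^{1/2-1/p}$. Thus a polylogarithmic bound holds exactly for $1\le p\le2$.

## 5 Conclusions

We have extended the Hartman–Stampacchia theorem to Lipschitz operators on compact products of nonconvex sets, with a separable lower semicontinuous term. The error in each component is proportional to the nonconvexity of one factor and grows at most polylogarithmically with the dimension. For majorized operators and blocks of bounded size, it does not depend on the dimension. On finite grids, this gives an explicit regularization coefficient for which the inequality studied in [7,8] is solvable without monotonicity.

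The argument does not provide an efficient algorithm, and we do not claim that the exponent $3/2$ is optimal. A general compact prox-regular set in $\mathbb R^n$ is covered only as a single block, and its nonconvexity radius may then be comparable to its diameter.
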